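# A Short Convergence Proof for a Spectral Conjugate Gradient Method with Descent Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral conjugate gradient method (SCGM) of Jian, Yang, Jiang, Liu and Liu satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. The known proof follows Dai and Yuan: it iterates a recursion for the search directions and compares the Zoutendijk series with the harmonic series. This paper gives a shorter, self-contained proof under the same assumptions. First, the distance from a point to a line bounds how much the slope along the search direction can shrink in one iteration. Second, if the gradients stay away from zero, then a shifted function value eventually shrinks at least as fast as the squared slope. This is impossible, because the slope tends to zero and the shifted value does not. The proof uses no series and no estimate for the growth of the directions.

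**Keywords:** unconstrained optimization; spectral conjugate gradient method; Wolfe line search; global convergence

## 1. Introduction

Conjugate gradient methods (CGMs) need only gradients and a few stored vectors, which makes them a standard choice for large problems of the form

$$\min\{f(x)\mid x\in R^n\}. \tag{1}$$

Here $f:R^n\to R$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ denotes the Euclidean norm. An SCGM, in the sense of Birgin and Martínez [1], computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2), \tag{3}$$

with a spectral parameter $\theta_k$ and a conjugate parameter $\beta_k$. The standard Wolfe line search, with constants $0<\delta<\sigma<1$, accepts a steplength $\alpha_k>0$ when

$$\begin{cases} f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\\ g_{k+1}^Td_k\ge\sigma g_k^Td_k.\end{cases} \tag{4}$$

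Classical CGMs have $\theta_k=1$. The two relevant here are the Fletcher–Reeves (FR) method [2] and the Dai–Yuan (DY) method [3], given by

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

In Reference [3], Dai and Yuan proved convergence of their method under (4) by an argument that has become standard. They expand $\|d_k\|^2$ and complete a square to obtain

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\frac{\|d_{k-1}\|^2}{(g_{k-1}^Td_{k-1})^2}+\frac1{\|g_k\|^2}. \tag{5}$$

If the gradients stay away from zero, iterating (5) bounds its left side by a multiple of $k$. The series $\sum_k(g_k^Td_k)^2/\|d_k\|^2$ then diverges, whereas the Zoutendijk condition [4] says that it converges.

This argument was later adapted to hybrid parameters by Dai and Yuan [5] and to Riemannian manifolds by Sato [6]. Recently, Lucambio Pérez and Prudente [7] treated the FR and DY methods in vector optimization, using the decrease of the objective to control the growth of the directions. The proof of their general result [7, Theorem 4.3] also ends with a linear growth bound, the harmonic series and the Zoutendijk condition.

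Jian, Yang, Jiang, Liu and Liu [8] introduced the JYJLL-SCGM, whose parameters are

$$\theta_k=1+\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}},\qquad \beta_k=\frac{\|g_k\|^2-\dfrac{(g_k^Td_{k-1})^2}{\|d_{k-1}\|^2}}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}}. \tag{6}$$

Their main theorem gives $\liminf_{k\to\infty}\|g_k\|=0$ under (4), when the initial level set is bounded and $g$ is Lipschitz continuous near it. They prove a descent lemma by examining both branches of the maximum, and then apply the Dai–Yuan argument. That argument is the simplest earlier route to the theorem that we know.

In this work, we prove the same theorem by comparing two consecutive iterations. Let $\varphi_k$ be the angle between $d_k$ and $-g_k$. The squared slope along the search direction always retains *at least* the fraction $\sin^2\varphi_k$ of its previous value. If the theorem failed, a suitably shifted function value would eventually retain *at most* this fraction. The quotient of the two would then be positive, eventually nondecreasing and convergent to zero.

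## 2. Algorithm and the Descent Property

The method of Reference [8] is as follows (Algorithm 1).

> **Algorithm 1: JYJLL-SCGM**
>
> **Step 0.** Choose $x_1\in R^n$, $0<\delta<\sigma<1$ and a tolerance $\epsilon\ge0$. Put $d_1=-g_1$ and $k=1$.
>
> **Step 1.** Stop if $\|g_k\|\le\epsilon$.
>
> **Step 2.** Find $\alpha_k>0$ by a line search, and form $x_{k+1}$ by (2).
>
> **Step 3.** Increase $k$ by one, form $d_k$ by (3) and (6), and return to Step 1.

As usual, the analysis concerns an infinite run, so $g_k\neq0$ for all $k$. For $d_k\ne0$, let $\varphi_k\in[0,\pi]$ be the angle between $d_k$ and $-g_k$, and define the *slope*

$$a_k=\frac{-g_k^Td_k}{\|d_k\|}=\|g_k\|\cos\varphi_k .$$

The next lemma holds for arbitrary steplengths.

**Lemma 1.** *The directions of the JYJLL-SCGM satisfy $g_k^Td_k<0$, and hence $a_k>0$, for all $k\ge1$. Moreover,*

$$a_k\ge a_{k-1}\sin\varphi_k\qquad(k\ge2). \tag{7}$$

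**Proof.** We have $g_1^Td_1=-\|g_1\|^2<0$. Let $k\ge2$ and assume $g_{k-1}^Td_{k-1}<0$, so that (6) is well defined and $\theta_k\ge1$. The numerator of $\beta_k$ lies in $[0,\|g_k\|^2]$ by the Cauchy–Schwarz inequality. Its denominator is positive and at least $d_{k-1}^T(g_k-g_{k-1})$. Therefore

$$\theta_k>0,\qquad\beta_k\ge0,\qquad\beta_kd_{k-1}^T(g_k-g_{k-1})\le\theta_k\|g_k\|^2. \tag{8}$$

By (3) and (8),

$$-g_k^Td_k=\theta_k\|g_k\|^2-\beta_kg_k^Td_{k-1}\ \ge\ -\beta_kg_{k-1}^Td_{k-1}=a_{k-1}\|\beta_kd_{k-1}\|. \tag{9}$$

The right side is positive unless $\beta_k=0$, and then the left side equals $\theta_k\|g_k\|^2>0$. This proves descent by induction.

The length of $\beta_kd_{k-1}=d_k+\theta_kg_k$ is at least the distance from $d_k$ to the line spanned by $g_k$, which is $\|d_k\|\sin\varphi_k$. Inserting this in (9) and dividing by $\|d_k\|$ gives (7). □

## 3. Convergence Analysis

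We use the same hypotheses as Reference [8].

**Assumption 1.**

(H1) *The level set $\Lambda=\{x\in R^n\mid f(x)\le f(x_1)\}$ is bounded.*

(H2) *There are a neighborhood $U$ of $\Lambda$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in U$.*

**Theorem 1** ([8, Theorem 1])**.** *Under Assumption 1, every infinite sequence $\{x_k\}$ produced by the JYJLL-SCGM with steplengths satisfying (4) has $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** By Lemma 1 and (4), the values $f_k$ decrease. The iterates thus stay in the compact set $\Lambda$, and $f_k$ has a finite limit $f_*$. The second inequality of (4) and (H2) give

$$(1-\sigma)a_k\le\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\le L\alpha_k\|d_k\|.$$

With $c=\delta(1-\sigma)/L$, the first inequality of (4) now yields

$$f_k-f_{k+1}\ge\delta a_k\alpha_k\|d_k\|\ge ca_k^2 . \tag{10}$$

In particular, $a_k\to0$.

Suppose that $\|g_k\|^2\ge\gamma>0$ for all large $k$, and put $F_k=f_k-f_*+c\gamma/2$. Since $F_k$ decreases to $c\gamma/2$, we have $0<F_k\le c\|g_k\|^2$ for all large $k$. For these $k$, (10) and (7) give

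$$F_{k+1}\ \le\ F_k-c\|g_k\|^2\cos^2\varphi_k\ \le\ F_k\sin^2\varphi_k\ \le\ F_k\,\frac{a_k^2}{a_{k-1}^2}. \tag{11}$$

Hence the positive sequence $a_k^2/F_{k+1}$ is eventually nondecreasing. But it tends to zero, because $a_k\to0$ and $F_{k+1}\to c\gamma/2>0$. This contradiction proves the theorem. □

In particular, under Assumption 1 and (4), Algorithm 1 stops after finitely many iterations whenever $\epsilon>0$.

## 4. Discussion of Results

Theorem 1 has the full strength of the result in Reference [8]. It allows every pair $0<\delta<\sigma<1$ and every steplength satisfying (4), and its proof relies on no cited result. The proof is simpler in three respects. The first concerns Reference [8], and the other two concern the Dai–Yuan argument itself.

(i) The two branches of the maximum in (6) are handled together by (8).

(ii) The expansion of $\|d_k\|^2$, the division by $(g_k^Td_k)^2$ and the completion of a square are replaced by the distance from a point to a line.

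(iii) The iteration of (5), the linear growth bound, the divergence of the harmonic series and the convergence of the Zoutendijk series are all replaced by the single line (11).

Several ingredients come from earlier work. Inequality (9) is the bound $\beta_k\le g_k^Td_k/(g_{k-1}^Td_{k-1})$ of [8, Lemma 1], which descends from the corresponding identity for $\beta_k^{\rm DY}$ in Reference [3]. Estimate (10) and its derivation are the classical one-step estimate of Wolfe [9] and Zoutendijk [4]. Since $\sin^2\varphi_k=1-a_k^2/\|g_k\|^2$, inequality (7) is an equivalent geometric form of (5). Powell [10] already used the triangle formed by $-g_k$, $\beta_kd_{k-1}$ and $d_k$ to study the FR method with exact line searches. Comparing successive ratios of two sequences is the familiar device of the ratio comparison test.

The step that we have not found in earlier work is to shift $f$ so that its limiting value is small but positive. After this shift, the decrease of $f$ produces the same factor $\sin^2\varphi_k$ that controls the squared slope, and no summation is needed.

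Finally, the formulas (6) enter only through (8), and (H1) serves only to bound $f_k$ from below. The proof therefore covers every method (2)–(4) whose parameters satisfy (8), provided that $f$ is bounded below and $g$ is Lipschitz continuous on $\Lambda$. For example, (4) makes $d_{k-1}^T(g_k-g_{k-1})$ positive after each descent step, so (8) holds when $\theta_k=1$ and $0\le\beta_k\le\beta_k^{\rm DY}$. This recovers the known convergence of the DY method and of its nonnegative hybrids [3,5].

## 5. Conclusions

Under Assumption 1 and the standard Wolfe line search, the convergence theorem for the JYJLL-SCGM follows from two one-step estimates: the geometric bound (7) and the decrease (10). A shift of the objective joins them in one chain of inequalities. As further work, it would be interesting to see whether this comparison also shortens the Riemannian and vector-valued analyses of References [6,7].
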